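# On the representability of a function as a difference of convex functions: counterexamples for curves and a criterion with networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Prudnikov's corrected theorem characterizes differences of convex functions of two variables by an inequality along star-shaped curves. We show that the theorem is false. Imposed on systems of arcs, as in its statement, the inequality holds only for affine functions. Imposed on whole curves or single arcs, it holds for all differences of Lipschitz convex functions, but also for a $C^1$ function that is not a difference of convex functions. We then give a short proof of a repaired theorem. A Lipschitz function on a bounded open convex set is a difference of two Lipschitz convex functions if and only if it satisfies the analogous inequality on all finite weighted networks.

**Key words:** DC function, Lipschitz function, variation, turn of a curve, weighted network.

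## 1. Introduction

A function on a convex set is called *DC* if it is a difference of two convex functions. The problem of recognizing such functions goes back to A. D. Aleksandrov [2], and it arises both in geometry and in optimization [3, 4].

In one variable the answer is classical. For a Lipschitz map $\varphi$ of a compact interval $I$ into a Euclidean space, put
$$V(\varphi';I)=\sup\sum_j|\varphi'(s_j)-\varphi'(s_{j-1})|,$$
the supremum being over finite increasing sequences of interior points of differentiability. A real function $\varphi$ is a difference of two Lipschitz convex functions exactly when this variation is finite.

In two variables it is not enough to examine restrictions to lines [4, 5]. Veselý and Zajíček [5] asked whether suitable curves would do. Prudnikov [6] proposed closed convex curves, and they refuted that criterion in [7], noting that their question remained open in every dimension above one. The corrected version [1] of Prudnikov's paper uses star-shaped curves.

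Unless stated otherwise, $D\subset\mathbb R^2$ is nonempty, bounded, open and convex.

**Definition 1.** Let $\wp(D)$ be the class of closed curves $r:[0,T_r]\to D$, parametrized by arc length, that bound star-shaped domains. For a Lipschitz function $f:D\to\mathbb R$, write $\Phi=f\circ r$ and consider the inequality
$$\sum_{i=1}^m V(\Phi';I_i)\le c_1+c_2\sum_{i=1}^m V(r';I_i),\tag{1}$$
where $c_1,c_2$ depend only on $D$ and $f$. We say that $f$ satisfies

- **(S)** if (1) holds for all $r\in\wp(D)$ and all finite systems of non-overlapping intervals $I_i\subset[0,T_r]$;
- **(W)** if (1) holds for all $r\in\wp(D)$ with $m=1$ and $I_1=[0,T_r]$.

The main theorem of [1] (Theorem 1, as explained in Remark 1 there) asserts that a Lipschitz function is DC if and only if it satisfies (S). Its displayed formula, taken alone, is (W). We set out to simplify its proof, but **the theorem is false on both readings**. Each reading leaves only one implication standing.

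**Theorem 1.**

*(a) A Lipschitz function on $D$ satisfies (S) if and only if it is affine. Thus (S) is sufficient for being DC, but fails for the convex function $|z|^2$.*

*(b) Let $f=g-h$, where $g,h$ are convex and $L$-Lipschitz on $D$. Then, with $C=4L$, every Lipschitz curve $r:I\to D$ satisfies*
$$V((f\circ r)';I)\le C\,\bigl(2\operatorname{Lip}r+V(r';I)\bigr).\tag{2}$$
*In particular, $f$ satisfies (W).*

*(c) For every $o\in D$ there is a compactly supported $F\in C^1(\mathbb R^2)$ that satisfies (2), with one constant $C$, for all Lipschitz curves in the plane, and is not DC on any disc centred at $o$. Thus (W) is not sufficient for being DC.*

**Remark 1.** The intervals in [1] are written $[T_i,T_{i+1}]$. Our proof of (a) works for such adjacent intervals and also for pairwise disjoint ones. If one admits only adjacent intervals and also counts the jumps of the derivatives at their common endpoints, the system amounts to a single arc, and (c) applies.

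**Remark 2.** In (b), the Lipschitz assumption on $g,h$ holds automatically if they are convex on the whole plane, as in [1, Lemma 2]. It cannot be dropped. The function $f(x,y)=x^2\sin(1/x)$ is Lipschitz and DC on $(0,1)^2$, but violates (W) on boundaries of rectangles.

A true criterion results if the curves are allowed to branch.

**Definition 2.** A *network* $N$ in $D$ is a finite set $X\subset D$ with weights $w_{xy}=w_{yx}\ge0$ on pairs of distinct points. Let $u_{xy}=(y-x)/|y-x|$. Let $V_f[x,y]$ be the variation of the derivative of $t\mapsto f(x+tu_{xy})$ on $[0,|y-x|]$. The *variation* of $f$ on $N$ and the *turn* of $N$ are
$$V_f(N)=\sum_{\{x,y\}}w_{xy}V_f[x,y],\qquad \Theta(N)=\sum_{x\in X}\Bigl|\sum_{y\ne x}w_{xy}u_{xy}\Bigr|.$$

For a simple closed polygon with weight one on each side, $\Theta(N)$ is the sum of the sizes of the jumps of $r'$, and $V_f(N)$ is the sum of the variations of $\Phi'$ over the sides. The definition makes sense in any dimension.

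**Theorem 2.** *Let $D\subset\mathbb R^d$, $d\ge2$, be nonempty, bounded, open and convex. A Lipschitz function $f:D\to\mathbb R$ is a difference of two Lipschitz convex functions if and only if there is a constant $c\ge 0$ such that*
$$V_f(N)\le c\,\Theta(N)\quad\text{for every network }N\text{ in }D.\tag{3}$$

Convex components that need not be Lipschitz are covered by Corollary 1 in Section 3.

**Remark 3.** The closest predecessor of Theorem 1(c) is [7], which treats convex curves. We know that paper from its abstract and from [1], and claim no novelty for the device of summing small bumps. Lemma 1 and Theorem 1(b) are known in substance; see [8]. The point sets in Lemma 3 are due to Szekeres [9], and point sets that force a large total turn also appear in [10].

The proof of Theorem 2 keeps the outer scheme of [1, 2]: build pairs of polyhedral convex functions and pass to a uniform limit. To build the pairs we compare the volumes of two families of Laguerre cells. The extremal argument is of the kind used by Aleksandrov and Pogorelov for the Monge–Ampère equation; compare [11]. That cell volumes vary according to a graph Laplacian is familiar in optimal transport [12], as is the exponential smoothing we use.

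## 2. Proofs of the theorems

### Curves

We first replace variations by finite sums.

**Lemma 1.** *Let $\varphi$ be Lipschitz on $I=[a,b]$. Put $\tau=(b-a)/n$, $t_i=a+i\tau$ and*
$$V_n(\varphi)=\frac1\tau\sum_{i=1}^{n-1}|\varphi(t_{i+1})-2\varphi(t_i)+\varphi(t_{i-1})|.$$
*Then $V_n(\varphi)\le V(\varphi';I)$ and $V_n(\varphi)\to V(\varphi';I)$. The variation is unchanged if it is computed on any full-measure set $E$ of points of differentiability.*

**Proof.** Let $V_E$ be the variation on $E$. The $i$-th second difference equals $\int_0^\tau(\varphi'(t_i+s)-\varphi'(t_{i-1}+s))\,ds$. Hence $V_n(\varphi)\le V_E\le V(\varphi';I)$. If $\varphi'(s)$ exists, the difference quotient over a mesh interval containing $s$ tends to $\varphi'(s)$. The triangle inequality therefore gives $V(\varphi';I)\le\liminf V_n(\varphi)$. ∎

**Proof of Theorem 1(a).** If $f$ is affine, then $\Phi'=\langle\nabla f,r'\rangle$ almost everywhere, and (S) follows.

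Conversely, assume (S) and take distinct $a,b\in D$. Choose $O$ so that $a$ lies strictly between $O$ and $b$, and so close to $a$ that the closed disc with centre $O$ and radius $|a-O|$ lies in $D$. Use polar coordinates at $O$ in which $a=(\rho_0,0)$ and $b=(\rho_1,0)$.

Fix $m$ and a small $\delta>0$. Form the closed polygon whose first $m+1$ vertices are
$$(\rho_0,0),\ (\rho_1,\delta),\ (\rho_0,2\delta),\ (\rho_1,3\delta),\ \dots$$
and whose last two are $(\rho_0,2\pi/3)$ and $(\rho_0,4\pi/3)$. It lies in $D$. The polar angle increases by less than $\pi$ along each side and by $2\pi$ in total, so the polygon belongs to $\wp(D)$.

Apply (1) to the first $m$ sides. On each of them $r'$ is constant, so the right side of (1) is $c_1$. Estimate each term on the left from below by Lemma 1 with $n=2$. As $\delta\to0$, each of these sides tends to $[a,b]$, and we obtain
$$\frac{2m}{|b-a|}\,\Bigl|f(a)-2f\Bigl(\frac{a+b}2\Bigr)+f(b)\Bigr|\le c_1 .$$
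Since $m$ is arbitrary, the second difference vanishes. A continuous function with this property for all $a,b$ is affine. Trimming length $\delta$ from both ends of each side gives the same conclusion with disjoint arcs. ∎

For a finite sequence $z=(z_0,\dots,z_n)$ of points or numbers, put $v_i=z_i-z_{i-1}$ for $1\le i\le n$, put $v_0=v_{n+1}=0$, and define
$$K(z)=\sum_{i=0}^n|v_{i+1}-v_i|.$$
We write $f(z)$ for the sequence $(f(z_0),\dots,f(z_n))$. Note that $K$ is a seminorm.

**Lemma 2.** *If $g$ is convex and $L$-Lipschitz on an open convex set, then $K(g(z))\le2LK(z)$ for every finite sequence $z$ in that set.*

**Proof.** Put $z_{-1}=z_0$ and $z_{n+1}=z_n$. For $0\le i\le n$, let $s_i$ be a subgradient of $g$ at $z_i$. Then
$$d_i:=g(z_{i+1})-2g(z_i)+g(z_{i-1})\ge\langle s_i,v_{i+1}-v_i\rangle\ge-L|v_{i+1}-v_i|.$$
The sum of the $d_i$ telescopes to zero. Hence $K(g(z))=\sum|d_i|=2\sum\max(-d_i,0)\le2LK(z)$. ∎

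**Proof of Theorem 1(b).** Lemma 2 gives, with $C=4L$,
$$K(f(z))\le CK(z)\quad\text{for all finite sequences }z.\tag{4}$$
For any function $f$, (4) implies (2). Indeed, the case $n=1$ shows that $f$ is Lipschitz, and taking $z_i=r(t_i)$ gives
$$V_n(f\circ r)\le K(f(z))/\tau\le CK(z)/\tau\le C\,(2\operatorname{Lip}r+V_n(r)).$$
Now let $n\to\infty$ and use Lemma 1. ∎

For (c) we place $2^m$ bumps so that a curve must turn by about $1/m$ to meet three of them. The constant in (4) then grows only like $m$, whereas a convex decomposition needs slopes of order $2^{m/2}$.

**Lemma 3** (after Szekeres). *For $m\ge1$, every open disc contains $2^m$ disjoint closed discs of a common radius $\rho>0$ with the following property. If $p,q,s$ lie in three different discs, then the angle between $q-p$ and $s-q$ exceeds $\pi/(2m)$.*

**Proof.** Put $e_j=(\cos\frac{j\pi}m,\sin\frac{j\pi}m)$ and $p_\alpha=\sum_{j=1}^m\alpha_j\delta^je_j$ for $\alpha\in\{0,1\}^m$. As $\delta\downarrow0$, the direction of $p_\beta-p_\alpha$ tends to $(\beta_j-\alpha_j)e_j$, where $j$ is the first index at which $\alpha$ and $\beta$ differ.

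For distinct $\alpha,\beta,\gamma$, consider the limit directions of $p_\beta-p_\alpha$ and $p_\gamma-p_\beta$. If their indices differ, they form an angle of at least $\pi/m$. If both have index $j$, then $\alpha_j=\gamma_j$ and the directions are opposite.

So for small $\delta$ the points $p_\alpha$ are distinct and have the required property. It persists for small discs about them. A similarity moves the configuration into the given disc. ∎

Fix a smooth function $\psi$ supported in the open unit disc, with $\psi(0)=1$. For large $A$, both $A\sqrt{1+|x|^2}$ and $\psi(x)+A\sqrt{1+|x|^2}$ are convex on $\mathbb R^2$. Thus $\psi$ is a difference of two convex $M$-Lipschitz functions for some $M$. The same holds, with the same $M$, for every *bump* $\rho\,\psi((x-p)/\rho)$.

**Lemma 4.** *Let $f_m(x)=\sum_p\rho\,\psi((x-p)/\rho)$, where $p$ runs over the centres of the discs in Lemma 3. Then $K(f_m(z))\le48Mm\,K(z)$ for every finite sequence $z$ in the plane.*

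**Proof.** Going from left to right, split $\{1,\dots,n\}$ into blocks $J=\{j,\dots,k\}$, each as long as possible subject to
$$|v_i-v_j|\le\frac{|v_j|}{2m}\qquad(i\in J).$$
Put $z^J=(z_{j-1},\dots,z_k)$ and $\kappa_J=\sum_{i\in J}|v_{i+1}-v_i|$, so that $\sum_J\kappa_J\le K(z)$.

We have $|v_{k+1}-v_j|\ge|v_j|/(2m)$: by maximality if $k<n$, and because $v_{n+1}=0$ if $k=n$. Hence $|v_j|\le2m\kappa_J$, and
$$K(z^J)\le|v_j|+\kappa_J+|v_k|\le2|v_j|+2\kappa_J\le6m\kappa_J .$$

Next, $z^J$ meets at most two of the discs. If $v_j=0$, the sequence $z^J$ is constant. Otherwise, for $j-1\le i<i'\le k$, the vector $(z_{i'}-z_i)/(i'-i)$ is an average of increments from the block, so it lies within $|v_j|/(2m)$ of $v_j$. Its angle with $v_j$ is thus at most $\arcsin\frac1{2m}\le\frac\pi{4m}$. Any two such vectors form an angle of at most $\pi/(2m)$, and Lemma 3 rules out three discs.

On $z^J$, therefore, $f_m$ agrees with a sum of at most two bumps, and Lemma 2 gives $K(f_m(z^J))\le8MK(z^J)$. Cutting a sequence at a point replaces one term $|v-v'|$ of $K$ by $|v|+|v'|$. Consequently
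$$K(f_m(z))\le\sum_JK(f_m(z^J))\le48Mm\sum_J\kappa_J\le48Mm\,K(z).\qquad∎$$

**Proof of Theorem 1(c).** Take pairwise disjoint open discs $U_m\subset D$ whose centres tend to $o$ and whose radii tend to zero. Construct $f_m$ inside $U_m$ and set
$$F=\sum_{m\ge1}m^{-3}f_m .$$
The functions $f_m$ and their gradients are uniformly bounded, so $F$ is a compactly supported $C^1$ function. By Lemma 4 it satisfies (4), and hence (2), with $C=48M\sum m^{-2}$.

Suppose that $F=g-h$ with $g,h$ convex on an open disc $U$ centred at $o$. Shrinking $U$, we may assume that $g$ is $L$-Lipschitz. Take $m$ so large that $U_m\subset U$, and put $\varepsilon=m^{-3}$. At each of the $2^m$ centres $p$ in $U_m$, choose a subgradient $s_p$ of $g$. Then $|s_p|\le L$.

We have $F(p)=\varepsilon\rho$, while $F=0$ on the circle $|x-p|=\rho$. On that circle,
$$h(x)-h(p)=g(x)-g(p)+\varepsilon\rho\ge\langle s_p,x-p\rangle+\varepsilon|x-p|.$$
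Difference quotients of $h$ are nondecreasing along rays from $p$. So for any other centre $q$ in $U_m$,
$$h(q)-h(p)\ge\langle s_p,q-p\rangle+\varepsilon|q-p|.$$
Adding the same inequality with $p$ and $q$ exchanged gives $|s_p-s_q|\ge2\varepsilon$.

The $2^m$ open discs of radius $\varepsilon$ about the points $s_p$ are thus disjoint, and they lie in a disc of radius $L+\varepsilon$. Comparing areas gives $2^m\le(Lm^3+1)^2$, which is false for large $m$. ∎

**Remark 4.** Letting $c_1,c_2$ depend on the curve does not rescue the theorem of [1]. For (W) this only weakens the condition. For (S), put the origin in $D$ and take $f(x,y)=|y|$. In the boundary of a small rectangle $[-a,a]\times[-2a,0]$, replace the part $|x|\le a/4$ of the top side by a zigzag of slopes $\pm1$ with infinitely many links crossing $y=0$. The enclosed domain is star-shaped about $(0,-a)$. Each such link contributes $\sqrt2$ to the left side of (1) and nothing to the right.

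### Networks

Let $D\subset\mathbb R^d$ and $f$ be as in Theorem 2.

**Description of the algorithm.** By Rademacher's theorem there is a sequence of distinct points $x_1,x_2,\dots$, dense in $D$, at which $f$ is differentiable. Let $B$ be the closed ball of radius $R$ about the origin, where $R$ will be chosen below. For $X=\{x_1,\dots,x_n\}$ and $g:X\to\mathbb R$, define the *cells*
$$B_x(g)=\{s\in B:\ g(y)\ge g(x)+\langle s,y-x\rangle\ \text{ for all }y\in X\},\qquad x\in X.$$

1. Find $g:X\to\mathbb R$ with $g(x_1)=0$ such that all the cells $B_x(g)$ and $B_x(g-f)$ are nonempty.
2. Choose $s_x\in B_x(g)$ and $s'_x\in B_x(g-f)$, and put
$$G_n(z)=\max_{x\in X}\bigl(g(x)+\langle s_x,z-x\rangle\bigr),\qquad H_n(z)=\max_{x\in X}\bigl(g(x)-f(x)+\langle s'_x,z-x\rangle\bigr).$$

The functions $G_n,H_n$ are convex and $R$-Lipschitz, and on $X$ they equal $g$ and $g-f$. We must show that (3) makes step 1 possible with $R$ independent of $n$.

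Write $|\cdot|$ for the volume of a set, and $|\partial B|$ for the area of the sphere. A point $s\in B$ lies in $B_x(g)$ exactly when $x$ maximizes $y\mapsto\langle s,y\rangle-g(y)$ on $X$. For $s$ outside finitely many hyperplanes, the maximizer is unique and is unchanged by small perturbations of $g$. Hence $\sum_x|B_x(g)|=|B|$, and by dominated convergence each $|B_x(g)|$ is continuous in $g$.

**Lemma 5.** *Assume (3), and put $C=\operatorname{Lip}f+2c$. Then every $g:X\to\mathbb R$ satisfies*
$$\sum_{x\in X}\bigl|\,|B_x(g)|-|B_x(g-f)|\,\bigr|\le C\,|\partial B|.$$

**Proof.** For distinct $x,y\in X$,
$$\Bigl|\frac{f(y)-f(x)}{|y-x|}-\langle\nabla f(x),u_{xy}\rangle\Bigr|\le V_f[x,y],$$
because the first term is the mean of the derivative of $f$ along $[x,y]$, and the second is a limit of its means over subsegments.

Given symmetric numbers $a_{xy}\ge0$, let $N$ be the network on $X$ with weights $w_{xy}=a_{xy}|y-x|$. The last inequality and (3) give
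$$\sum_x\Bigl|\sum_ya_{xy}(f(x)-f(y))\Bigr|\le(\operatorname{Lip}f)\,\Theta(N)+2V_f(N)\le C\sum_x\Bigl|\sum_ya_{xy}(x-y)\Bigr|.\tag{5}$$

For $\lambda>0$ and $t\in[0,1]$, define smoothed indicators of the cells of $g-tf$ by
$$p_x(s,t)=\frac{e^{\lambda(\langle s,x\rangle-g(x)+tf(x))}}{\sum_{y\in X}e^{\lambda(\langle s,y\rangle-g(y)+tf(y))}} .$$
They are positive and sum to one. Differentiation gives
$$\partial_tp_x=\lambda\sum_yp_xp_y\,(f(x)-f(y)),\qquad\nabla_sp_x=\lambda\sum_yp_xp_y\,(x-y).$$
Apply (5) with $a_{xy}=\lambda\int_Bp_xp_y\,ds$, and then the divergence theorem. With $\nu$ the outer unit normal,
$$\sum_x\Bigl|\frac d{dt}\int_Bp_x\,ds\Bigr|\le C\sum_x\Bigl|\int_B\nabla_sp_x\,ds\Bigr|=C\sum_x\Bigl|\int_{\partial B}p_x\,\nu\Bigr|\le C\,|\partial B|.$$
Integrating over $t$ gives $\sum_x\bigl|\int_B(p_x(s,1)-p_x(s,0))\,ds\bigr|\le C|\partial B|$. As $\lambda\to\infty$, dominated convergence gives $\int_Bp_x(s,t)\,ds\to|B_x(g-tf)|$, and the lemma follows. ∎

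**Proof of Theorem 2. Necessity.** Let $g$ be convex and $L$-Lipschitz on $D$. Choose a subgradient $s_x$ at each vertex of a network $N$. The derivative of $g$ along $[x,y]$ is nondecreasing and lies between $\langle s_x,u_{xy}\rangle$ and $\langle s_y,u_{xy}\rangle$. Hence
$$V_g(N)\le\sum_{\{x,y\}}w_{xy}\langle s_y-s_x,u_{xy}\rangle=-\sum_x\Bigl\langle s_x,\sum_{y\ne x}w_{xy}u_{xy}\Bigr\rangle\le L\,\Theta(N).$$
Since $V_{g-h}(N)\le V_g(N)+V_h(N)$, this proves (3).

**Sufficiency.** Take $C$ from Lemma 5 and fix $R>dC/2$, so that $\eta=|B|-\frac12C|\partial B|$ is positive. Put
$$\mu_x(g)=\min\bigl(|B_x(g)|,\,|B_x(g-f)|\bigr).$$
Since $\min(a,b)=\frac12(a+b-|a-b|)$, Lemma 5 gives
$$\sum_{x\in X}\mu_x(g)\ge\eta\quad\text{for every }g:X\to\mathbb R.\tag{6}$$

Let $\mathcal G$ be the closed set of all $g$ with $g(x_1)=0$ and $\mu_x(g)\le\eta/n$ for $x\ne x_1$. It is nonempty, because $B_x(g)$ is empty when $g(x_1)=0$ and $g(x)>R|x-x_1|$.

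For $g\in\mathcal G$, (6) gives $\mu_{x_1}(g)\ge\eta/n$. Thus $B_{x_1}(g)$ is nonempty, and $g(y)\ge-R|y-x_1|$ for all $y\in X$. It follows that $\sum_xg(x)$ attains its minimum on $\mathcal G$. Let $g$ be a minimizer.

Suppose that $\mu_x(g)<\eta/n$ for some $x\ne x_1$, and decrease $g(x)$ slightly. The strict inequality persists by continuity. For $y\ne x$, the cells $B_y(g)$ and $B_y(g-f)$ can only shrink. So we stay in $\mathcal G$, contradicting minimality. Hence $\mu_x(g)\ge\eta/n>0$ for all $x\in X$, and step 1 is accomplished.

Step 2 now gives convex $R$-Lipschitz functions with $G_n(x_1)=0$ and $G_n-H_n=f$ on $\{x_1,\dots,x_n\}$. By the Arzelà–Ascoli theorem, a subsequence of the pairs $(G_n,H_n)$ converges uniformly on $\overline D$ to a pair $(G,H)$ of convex $R$-Lipschitz functions. The equality $f=G-H$ holds on a dense set, and hence on $D$. ∎

## 3. Geometric interpretation of Theorem 1

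Theorem 2 of [1] restates the criterion in terms of curves on the graph of $f$. It fails in the same way.

**Definition 3.** Let $f$ be Lipschitz on $D$, let $r:I\to D$ be parametrized by arc length, and let $\Phi=f\circ r$. The *turn* $O_r(I)$ of the lifted curve $(r,\Phi)$ is the variation of its unit tangent
$$e=(r',\Phi')/\sqrt{1+\Phi'^2},$$
computed on the full-measure set where both derivatives exist and $|r'|=1$.

**Theorem 3.** *If $f$ is $L$-Lipschitz and $r$ is as in Definition 3, then*
$$(1+L^2)^{-3/2}\,V(\Phi';I)\le O_r(I)\le V(r';I)+V(\Phi';I).$$
*Hence (S) and (W) are unchanged if $V(\Phi';I_i)$ is replaced by $O_r(I_i)$ in (1). Neither of the resulting conditions characterizes the DC functions among Lipschitz functions.*

**Proof.** Radial projection onto the unit sphere is $1$-Lipschitz outside the open unit ball, which gives the upper bound. The last coordinate of $e$ is $\theta(\Phi')$, where $\theta(x)=x/\sqrt{1+x^2}$. Since $\theta'\ge(1+L^2)^{-3/2}$ on $[-L,L]$, Lemma 1 gives the lower bound. The last assertion follows from Theorem 1(a) and (c). ∎

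We end with two consequences of Theorems 1 and 2.

**Corollary 1.** *Let $D$ be as in Theorem 2. A locally Lipschitz function on $D$ is DC if and only if, for every compact convex $Q\subset D$, inequality (3) holds for all networks in $Q$ with a constant $c=c(Q,f)$.*

**Proof.** Convex functions on $D$ are Lipschitz on a convex open neighbourhood of $Q$, so Theorem 2 gives necessity. Conversely, Theorem 2 shows that $f$ is DC on every open ball whose closure lies in $D$. By Hartman's theorem [3], a function on an open convex subset of $\mathbb R^d$ that is DC on a convex neighbourhood of each point is DC on the whole set. ∎

**Corollary 2.** *For every $d\ge2$ there is a Lipschitz $C^1$ function $f$ on $\mathbb R^d$ that is not locally DC, although $f\circ\varphi$ is DC for every curve $\varphi:(a,b)\to\mathbb R^d$ with DC coordinates.*

**Proof.** Let $f$ be the function $F$ of Theorem 1(c) composed with the projection onto the first two coordinates. On each compact subinterval, $\varphi$ is Lipschitz and $\varphi'$ has finite variation. By (2), the same is true of $f\circ\varphi$. So $(f\circ\varphi)'$ agrees almost everywhere with a difference of two nondecreasing functions on $(a,b)$, and integration shows that $f\circ\varphi$ is DC. ∎

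The example in [7] showed that convex curves do not detect the DC property. Corollary 2 answers the question of Veselý and Zajíček negatively for the class of all DC curves. By Theorem 1(c), even the uniform estimate (2) along all Lipschitz curves is not enough.
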